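\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\IR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\newcommand{\ee}{\mathrm e}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Localization Rate for Mean Shifts\\ in High-Dimensional Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

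\noindent\textsc{Abstract:}
Sun, Karmakar and Michailidis (2026) locate a mean shift in a sparse Gaussian vector autoregression (VAR) in three steps: they split the raw series, fit the dynamics by the Lasso, and split again after filtering. Their main theorem bounds the final error by $O_{\IP}\{(1+b_n)/\|\Delta_\mu\|^2\}$, where $\Delta_\mu$ is the jump in the intercept and $b_n$ is the cost of estimating the filter. We give a short, self-contained proof of this theorem that covers all three steps. An algebraic inequality describes every split that fits the data as well as the true one, and a martingale bound excludes all distant splits at once. The same two lemmas serve the raw and the filtered series. No population criterion, chaining, dyadic shells or nets are needed. The proof also removes several hypotheses and yields the theorem on multiple change points with little extra work.

\section{Introduction}\label{sec:intro}

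Serial dependence can make a change in the mean harder to date, and a natural remedy is to estimate the dependence and filter it out. \citet{chakar} showed that this works for a scalar AR(1) process. For large panels, \citet{bai2010} and \citet{bbm} analyzed least squares on the unfiltered series. \citet{skm}, cited below as SKM, brought the two lines together, using the theory of sparse VAR estimation of \citet{basu}.

Their model is
\begin{equation}\label{eq:model}
y_t=\eta_1\one\{t\le\tau\}+\eta_2\one\{t>\tau\}+e_t,\qquad
e_t=\sum_{i=1}^dA_ie_{t-i}+\varepsilon_t=\sum_{i\ge0}\Psi_i\varepsilon_{t-i},
\end{equation}
where $y_1,\ldots,y_n\in\IR^p$ are observed and $p$ and the parameters may vary with $n$. Put $A(z)=\Id-\sum_iA_iz^i$ and
\[
\Delta_\eta=\eta_2-\eta_1,\qquad \Delta_\mu=A(1)\Delta_\eta,\qquad \gamma_p=\sum_{i\ge0}\|\Psi_i\|.
\]
The raw series locates $\tau$ to order $\gamma_p^2/\|\Delta_\eta\|^2$. The main result of SKM, their Theorem~2.1, states that the filtered series locates it to order $(1+b_n)/\|\Delta_\mu\|^2$, with $b_n$ as in \eqref{eq:scales} below.

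The only proof we know is the original one, which takes fifteen lemmas and five auxiliary propositions (SKM, Appendices~B--D). It separates each of the two split criteria into a drift and a fluctuation, and then balances them over dyadic shells. The fluctuations are controlled by chaining, hypercontractivity and the Borell--TIS inequality. Known results on the unfiltered series do not shorten it much. Theorem~2.1 of \citet{bbm} gives the raw rate under fourth moments, but covers neither the ridge penalty used by SKM nor an estimated filter.

Our proof rests on two observations. The first is that the criterion simplifies when it is expanded around the \emph{sample fit at the true split}, in place of its expectation. Let $\widehat\Delta$ be the jump of that fit and $R_k$ the sum of its first $k$ residuals. A split $k$ has least-squares loss no larger than that of $\tau$ exactly when
\begin{equation}\label{eq:key}
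|k-\tau|\,\|\widehat\Delta\|^2+2\ip{\widehat\Delta}{R_k}\le\|R_k\|^2/g,
\end{equation}
where $g$ is an explicit weight of order $n$. A ridge penalty only changes the coefficient of the first term. The inequality holds for any data, so an estimated filter can be substituted into it and handled by H\"older's inequality.

The second observation is that the noise terms in \eqref{eq:key} only need to stay below a \emph{straight line} in $|k-\tau|$. Jensen's inequality reduces each of them, including the two quadratic ones, to a scalar Gaussian random walk. One exponential martingale then controls all distances together. The resulting tails are exponential, so multiple changes need only a union bound and no second fluctuation analysis.

The individual tools are classical. Martingale maximal inequalities were used for dating a shift in a linear process by \citet{bai1994}. \citet{verzelen} obtain exponential localization tails for independent scalar data, and \citet{bucher} use a pathwise localization criterion for functional data. The decoupling in Lemma~\ref{lem:compare} is the Maurey--Pisier rotation argument \citep{pisier,arcones}. Averaging an exponential martingale over a Gaussian direction is the method of mixtures \citep{robbins}. Lemma~\ref{lem:hw} is a case of the Hanson--Wright inequality, proved by decoupling and comparison as in \citet{rv}. For the Lasso we use Maurey's sampling argument in the form of the transfer principle of \citet{oliveira} (see also \citealp{rz}), followed by the argument of \citet{brt}. From SKM we keep the formula for the profiled loss, the spectral bounds, the treatment of data-dependent centered blocks, the $\ell_1$--$\ell_\infty$ bound on the filter error, and the outline of the screening argument for multiple changes. Our contribution is the way the localization argument is organized.

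Section~\ref{sec:single} states the estimator and the main theorem, and Section~\ref{sec:multiple} treats multiple changes. All proofs are in the Appendix, and none uses a result of SKM.

\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, also for matrices. The semidefinite order is $\preceq$. Time intervals consist of integers, and $a_n\ll a_n'$ means $a_n/a_n'\to0$. Constants $c,C>0$ may change from line to line. They depend only on $\sigma$, $d$, the trimming fractions, $C_\lambda$ and $c_{\rm al}$, all of which are fixed.

\section{A single change point}\label{sec:single}

The following assumption is in force throughout. Write $B=(A_1,\ldots,A_d)^\top\in\IR^{dp\times p}$.

\begin{assumption}\label{as:model}
The $\varepsilon_t$, $t\in\mathbb Z$, are independent $N(0,\sigma^2\Id)$, with $\sigma>0$ and $d$ fixed. We have $\det A(z)\ne0$ for $|z|\le1$, and $B$ has at most $s$ nonzero entries, where $s\ge1$.
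\end{assumption}

Let $X_t=(y_{t-1}^\top,\ldots,y_{t-d}^\top)^\top$ and $\widetilde X_t=(e_{t-1}^\top,\ldots,e_{t-d}^\top)^\top$, and let $f_x$ be the spectral density of $\widetilde X_t$. Define
\[
L_x=2\pi\sup_\omega\|f_x(\omega)\|,\qquad
\alpha=\frac{\sigma^2}{4\max_{|z|=1}\|A(z)\|^2},\qquad
\ell(J)=1+\log(dp^2)+2J\log n,
\]
and abbreviate $\ell=\ell(2)$. Let $Q_{\rm dev}\ge8\sigma\sqrt{L_x}$ be deterministic and put $\bar Q=Q_{\rm dev}/\alpha$. The choice of $Q_{\rm dev}$ in equation (2.17) of SKM qualifies, since it exceeds a large universal multiple of $\sigma\sqrt{L_x}$.

\subsection{The 3-step estimator}

For a series $V_t$ on an interval of length $N$, a split $k$ and a ridge parameter $\lambda\ge0$, minimize
\begin{equation}\label{eq:ridge}
\frac1N\Big\{\sum_{t\le k}\|V_t-z_1\|^2+\sum_{t>k}\|V_t-z_2\|^2\Big\}+\lambda\|z_1-z_2\|^2
\end{equation}
over $z_1,z_2\in\IR^p$. Let $L_\lambda(k)$ be the first, unpenalized, term at the minimizer. Fix $0<c_{\rm tr}<c^*<1/2$ and $C_\lambda\ge4$. The estimator of SKM is as follows, with ties broken arbitrarily.

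\paragraph{Step 1: splitting the raw series.}
Let $\widehat\tau$ minimize $L_{\lambda_1}(k)$ over $c^*n\le k\le(1-c^*)n$, for the series $y_t$ on $(0,n]$.

\paragraph{Step 2: fitting the dynamics.}
Let $w=\lceil K_n\gamma_p^2/\|\Delta_\eta\|^2\rceil$, where $K_n\to\infty$ and $w=o(n)$. Retain the $J=2$ blocks $I_1=(d,\widehat\tau-w]$ and $I_2=(\widehat\tau+w+d,n]$. With $N$ their total size, let $\widehat B$ minimize
\begin{equation}\label{eq:lasso}
\frac1N\sum_{j=1}^J\min_{z\in\IR^p}\sum_{t\in I_j}\|y_t-z-B'^\top X_t\|^2+\lambda_n\|B'\|_1,
\qquad \lambda_n=C_\lambda Q_{\rm dev}\sqrt{\ell(J)/N},
\end{equation}
over $B'\in\IR^{dp\times p}$.

\paragraph{Step 3: splitting the filtered series.}
Let $\widehat\tau^{\,r}$ minimize $L_{\lambda_3}(k)$ over $c_{\rm tr}n\le k\le(1-c_{\rm tr})n$, for the series $y_t-\widehat B^\top X_t$ on $(d,n]$.

\subsection{Theoretical guarantees}

We state the intermediate results for subintervals, so that Section~\ref{sec:multiple} can reuse them. Fix $a\in(0,1/2)$. A split $k$ of an interval $(t_0,t_1]\subseteq(0,n]$ of length $N$ is \emph{$a$-trimmed} if $t_0+aN\le k\le t_1-aN$. A deterministic interval is a \emph{window} if $\E y_t$ changes exactly once on it, at an $a$-trimmed split $\tau$. The window is \emph{lag-complete} if $t_0\ge d$ and there is no other change on $(t_0-d,t_1]$. A \emph{competitor} is an $a$-trimmed split $k$ with $L_\lambda(k)\le L_\lambda(\tau)$.

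\subsubsection{Preliminary localization (Step 1)}

\begin{assumption}\label{as:raw}
$c^*n\le\tau\le(1-c^*)n$ and $p\gamma_p^2\ll n\|\Delta_\eta\|^2$.
\end{assumption}

\begin{proposition}\label{prop:raw}
There are constants $c,C$ with the following property. Let $x\ge1$, and take a window with $p\gamma_p^2\le cN\|\Delta_\eta\|^2$. With probability at least $1-32\ee^{-x}$, for all $\lambda\ge0$, every competitor $k$ for the series $y_t$ satisfies
\[
|k-\tau|\le C\gamma_p^2x/\|\Delta_\eta\|^2.
\]
\end{proposition}

The proof, in Appendix~\ref{app:raw}, inserts the straight-line bounds of Lemma~\ref{lem:line} into the ridge version of \eqref{eq:key}, which is Lemma~\ref{lem:basic}.

\subsubsection{Estimation of the transition matrices (Step 2)}

Call a nonempty block $(t_0,t_1]\subseteq(d,n]$ \emph{pure} if $\E y_t$ is constant on $(t_0-d,t_1]$.

\begin{proposition}\label{prop:lasso}
Let $J\ge1$ and $N\ge n/2$ be deterministic, possibly varying with $n$, and suppose $\bar Q^2\gamma_p^2s\ell(J)\ll n$. With probability tending to one, for all families of $J$ disjoint pure blocks of total size $N$, every minimizer of \eqref{eq:lasso} satisfies
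\[
\|\widehat B-B\|_F\le C\bar Q\sqrt{s\ell(J)/n},\qquad
\|\widehat B-B\|_1\le C\bar Qs\sqrt{\ell(J)/n}.
\]
\end{proposition}

One tail bound controls the score and finitely many values of the Gram form. Sampling extends the latter to all directions; see Appendix~\ref{app:lasso}.

\subsubsection{Refined localization (Step 3)}

Just after the change, the filter uses lags from both regimes. This adds $c_q=\sum_{i=q}^dA_i\Delta_\eta$ to the filtered mean at time $\tau+q$, for $1\le q\le d$. Put $C_q=c_1+\cdots+c_q$ and
\begin{equation}\label{eq:scales}
\nu_n=\max_{q\le d}\frac{\|C_q\|}{q\|\Delta_\mu\|},\qquad
\rho_n=\bar Q\gamma_p\sqrt{\frac{s\ell}n},\qquad
b_n=\bar Q^2\gamma_p^2\frac{s^2\ell^2}n.
\end{equation}

\begin{assumption}\label{as:filter}
For a constant $c_{\rm al}>0$,
\begin{equation}\label{eq:align}
q\|\Delta_\mu\|^2+2\ip{\Delta_\mu}{C_q}\ge c_{\rm al}\,q\|\Delta_\mu\|^2,\qquad 1\le q\le d.
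\end{equation}
Moreover $(1+\nu_n)\rho_n\to0$, $\nu_n^2\ll n$ and $p+\log n\ll n\|\Delta_\mu\|^2$.
\end{assumption}

The next result holds for all filters near $B$ at once, so it does not matter how the filter depends on the data. The event $\mathcal E_0$ in it is defined in \eqref{eq:E0}. It has probability at least $1-4n^{-2}$ and does not depend on the window.

\begin{proposition}\label{prop:filter}
There are constants $\kappa,C>0$ with the following property. Let $x\ge1$, and take a lag-complete window that satisfies \eqref{eq:align}, $\nu_n^2\le\kappa^2N$ and $p+\ell\le\kappa^2N\|\Delta_\mu\|^2$. Then on $\mathcal E_0$, outside an event of probability at most $C\ee^{-x}$, for all $\lambda\in[0,\kappa]$ and all matrices $D$ with $(1+\nu_n)\gamma_p\|D\|_F\le\kappa$, every competitor $k$ for the series $y_t-(B+D)^\top X_t$ satisfies
\[
|k-\tau|\le C\,\frac{x+\gamma_p^2\ell\|D\|_1^2}{\|\Delta_\mu\|^2}.
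\]
\end{proposition}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumptions~\ref{as:model}--\ref{as:filter} hold. Let $\lambda_1\ge0$ and $0\le\lambda_3\le\bar\lambda_n$, where $\bar\lambda_n\to0$ is deterministic. Both ridge parameters may depend on the data. Then
\[
|\widehat\tau^{\,r}-\tau|=O_{\IP}\Big(\frac{1+b_n}{\|\Delta_\mu\|^2}\Big).
\]
\end{theorem}

Proposition~\ref{prop:filter} uses the same two lemmas as Step~1, and the theorem follows by applying the three propositions in turn; see Appendix~\ref{app:filter}.

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~2.1 of SKM. The estimator and the rate are theirs, and each of our hypotheses is implied by one of theirs. They also assume that $\lambda_1$ is bounded, that their sample-size condition (2.19) holds, and that $b_n\ll n\|\Delta_\mu\|^2$. Their signal condition has $p\log n$ where ours has $p+\log n$.
\end{remark}

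\section{Multiple change points}\label{sec:multiple}

Now let $y_t=\eta_j+e_t$ for $\tau_{j-1}<t\le\tau_j$, where $0=\tau_0<\cdots<\tau_{m_0+1}=n$ and $m_0\ge1$. Put $l_j=\tau_j-\tau_{j-1}$ and $\Delta_n=\min_jl_j$. Each change has its own $\Delta_\eta$, $\Delta_\mu$ and $\nu_n$. Let $v_{\min}$ be the smallest $\|\Delta_\eta\|$, $u_\star$ the smallest $\|\Delta_\mu\|$ and $\nu_\star$ the largest $\nu_n$. Suppose that $C_{\rm sp}^{-1}\le l_{j+1}/l_j\le C_{\rm sp}$ for a fixed $C_{\rm sp}$, and put $a_{\rm loc}=1/\{20(1+C_{\rm sp})\}$. For locations $0=t_0<t_1<\cdots<t_{m+1}=n$ define
\[
\cW_j^\vartheta=\big(\lfloor\vartheta t_{j-1}+(1-\vartheta)t_j\rfloor,\ \lceil(1-\vartheta)t_j+\vartheta t_{j+1}\rceil\big],\qquad 1\le j\le m.
\]
SKM extend the three steps as follows.

\paragraph{Step 1.}
On each interval $(iH',iH'+H]\subseteq(0,n]$, $i\ge0$, and on $(n-H,n]$, take the best $c^*$-trimmed split of the raw series as a candidate. Select a subset of the candidates that globally minimizes the residual sum of squares of the piecewise constant fit plus $\omega_n$ times the size of the subset. Call its size $\widehat m$. Let $\widehat\tau_j$ be the best $a_{\rm loc}$-trimmed split of the raw series on the interval $\cW_j^{2/3}$ built from the selected points. The ridge parameters are arbitrary nonnegative numbers.

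\paragraph{Step 2.}
Let $w=\lceil K_n\gamma_p^2\log n/v_{\min}^2\rceil$. Delete every $(\widehat\tau_j-w,\widehat\tau_j+w+d]$ from $(d,n]$, and solve \eqref{eq:lasso} on the remaining $J=\widehat m+1$ blocks.

\paragraph{Step 3.}
Let $\widehat\tau_j^{\,r}$ be the best $a_{\rm loc}$-trimmed split of the filtered series on the interval $\cW_j^{4/5}$ built from the $\widehat\tau_j$. The ridge parameters lie in $[0,\bar\lambda_n]$, for a deterministic $\bar\lambda_n\to0$.

\medskip
If a step is ill defined, the output is arbitrary. The analogues of $\rho_n$ and $b_n$ are
\[
\rho_{m,n}=\bar Q\gamma_p\sqrt{s\,\ell(m_0+1)/n},\qquad b_{m,n}=\rho_{m,n}^2\,s\ell.
\]

\begin{assumption}\label{as:multi}
We have $\Delta_n\to\infty$, $K_n\to\infty$ and $w\ll\Delta_n$. The integers $H,H'$ satisfy $1\le H'\le(1-2c^*)H$ and $0<\liminf H/\Delta_n\le\limsup H/\Delta_n<1$, and
\[
m_0\gamma_p^2p\log\max(n,p)\ll\omega_n\ll\Delta_nv_{\min}^2/m_0.
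\]
Every change satisfies \eqref{eq:align} with the same $c_{\rm al}$. Finally $(1+\nu_\star)\rho_{m,n}\to0$, $\nu_\star^2\ll\Delta_n$ and $p+\log n\ll\Delta_nu_\star^2$.
\end{assumption}

\begin{theorem}\label{thm:multi}
Under Assumptions~\ref{as:model} and~\ref{as:multi}, there is a constant $C$ such that
\[
\IP\Big\{\widehat m=m_0,\ \ \max_j|\widehat\tau_j^{\,r}-\tau_j|\le C\,\frac{\log n+b_{m,n}}{u_\star^2}\Big\}\to1.
\]
\end{theorem}

This contains Theorem~3.1 of SKM, whose hypotheses imply ours. The proof, in Appendix~\ref{app:multi}, takes $x=3\log n$ in Propositions~\ref{prop:raw} and~\ref{prop:filter} and needs no new probability estimate.

\section{Conclusion}

Both searches in the procedure of SKM are governed by one algebraic inequality and one martingale bound. The filter affects the second search only through $\|\widehat B-B\|_F$ and $\|\widehat B-B\|_1$, so Proposition~\ref{prop:filter} applies equally to other estimators of the dynamics. Like the original proof, ours relies on Gaussian innovations. It does not decide whether the term $b_n$ in the rate is necessary.

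\appendix
\begin{center}{\huge Appendix}\end{center}

\noindent
Appendix~\ref{app:conv} collects standard Gaussian facts. Appendices~\ref{app:raw}--\ref{app:filter} treat the three steps and prove the main theorem. Appendix~\ref{app:multi} is needed only for multiple changes.

\section{Conventions and Gaussian facts}\label{app:conv}

The only maximal inequality we use is that of \citet{ville}: a nonnegative martingale with $M_0=1$ satisfies $\IP(\max_hM_h\ge y)\le1/y$. Integrating gives
\begin{equation}\label{eq:ville}
\E\max_h\sqrt{M_h}\le1+\int_1^\infty y^{-2}\,dy=2.
\end{equation}

Since $A(1)^{-1}=\sum_i\Psi_i$ and $\E e_te_{t+j}^\top=\sigma^2\sum_i\Psi_i\Psi_{i+j}^\top$, with $\Psi_i=0$ for $i<0$,
\begin{equation}\label{eq:gamma}
\|\Delta_\eta\|\le\gamma_p\|\Delta_\mu\|,\qquad \sum_{j\in\mathbb Z}\|\E e_te_{t+j}^\top\|\le\sigma^2\gamma_p^2.
\end{equation}
Let $\mathcal E_0$ be the event that, for all intervals $I\subseteq(0,n]$,
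\begin{equation}\label{eq:E0}
\Big\|\sum_{t\in I}\varepsilon_t\Big\|_\infty\le\sigma\sqrt{2\ell|I|},\qquad
\Big\|\sum_{t\in I}e_t\Big\|_\infty\le\sigma\gamma_p\sqrt{2\ell|I|}.
\end{equation}
The coordinates of these sums are Gaussian with variances at most $\sigma^2|I|$ and $\sigma^2\gamma_p^2|I|$. Hence $\IP(\mathcal E_0^c)\le4pn^2\ee^{-\ell}\le4n^{-2}$.

\begin{lemma}\label{lem:compare}
Let $\xi$ be a centered Gaussian vector, $\xi'$ an independent copy, and $\Phi\ge0$ a convex function.
\begin{enumerate}
\item[(i)] If $\operatorname{Cov}\xi\preceq\Id$, then $\E\Phi(\xi)\le\E\Phi(\zeta)$, where $\zeta$ is standard Gaussian.
\item[(ii)] For a vector-valued bilinear map $\beta$, $\ \E\Phi\{\beta(\xi,\xi)-\E\beta(\xi,\xi)\}\le\E\Phi\{2\beta(\xi',\xi)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), realize $\zeta$ as $\xi$ plus an independent centered Gaussian vector, and use Jensen's inequality. For (ii), Jensen's inequality lets us replace $\E\beta(\xi,\xi)$ by $\beta(\xi',\xi')$. The vectors $\xi_\pm=(\xi\pm\xi')/\sqrt2$ are independent copies of $\xi$, and $\beta(\xi,\xi)-\beta(\xi',\xi')$ is the average of $2\beta(\xi_+,\xi_-)$ and $2\beta(\xi_-,\xi_+)$. Convexity completes the proof.
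\end{proof}

\section{Step 1: Localization on the raw series}\label{app:raw}

Relabel the window as $(0,N]$ and write $h=|k-\tau|$. For a sequence $\xi_1,\ldots,\xi_N\in\IR^p$ and $0\le k\le N$, put
\[
P_k(\xi)=\sum_{t\le k}\xi_t-\sum_{t\le\tau}\xi_t,\qquad
\bar\xi_1=-\frac{P_0(\xi)}\tau,\qquad \bar\xi_2=\frac{P_N(\xi)}{N-\tau},\qquad \bar\xi=\bar\xi_2-\bar\xi_1.
\]
Thus $P_k(\xi)$ is the signed sum of the $h$ terms between $\tau$ and $k$, and $\bar\xi_1,\bar\xi_2$ are the averages over the two true segments.

\subsection{The inequality satisfied by a competitor}

\begin{lemma}\label{lem:basic}
Let $V_t=z+\Delta\one\{t>\tau\}+\xi_t$ for arbitrary vectors $z,\Delta,\xi_t$, and put $\delta=\|\Delta\|$. Suppose $\|\bar\xi_1\|,\|\bar\xi_2\|\le\kappa\delta$ with $\kappa\le1$. Then every competitor $k$ satisfies
\[
\theta_\lambda h\delta^2+2\ip{\Delta+\bar\xi}{P_k(\xi)}\le C\kappa h\delta^2+C\|P_k(\xi)\|^2/N,
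\]
where $\theta_\lambda=\max\{2a,\,1-16\lambda^2/a^3\}$ and $C$ depends only on $a$.
\end{lemma}

\begin{proof}
Let $V_\circ$ be the overall mean, $T_k=\sum_{t\le k}(V_\circ-V_t)$ and $q_k=k(N-k)/N^2$. The two sample means at split $k$ differ by $T_k/(Nq_k)$. With $z_\circ=\{kz_1+(N-k)z_2\}/N$, the first term of \eqref{eq:ridge} equals its minimum plus
\[
\|z_\circ-V_\circ\|^2+q_k\|z_2-z_1-T_k/(Nq_k)\|^2.
\]
So the ridge fit keeps the overall mean and shrinks the difference by the factor $q_k/(q_k+\lambda)$. Therefore
\begin{equation}\label{eq:profile}
NL_\lambda(k)=\sum_t\|V_t-V_\circ\|^2-\phi(q_k)\frac{\|T_k\|^2}{Nq_k},\qquad \phi(q)=1-\frac{\lambda^2}{(q+\lambda)^2}.
\end{equation}

Now write $V$ as its least-squares fit at $\tau$, which has jump $\widehat\Delta=\Delta+\bar\xi$, plus residuals. This gives
\[
T_k=g\widehat\Delta-R_k,\qquad g=\frac{\min(k,\tau)\{N-\max(k,\tau)\}}N,\qquad R_k=P_k(\xi)-(k-\tau)\bar\xi_i,
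\]
with $i=1$ for $k\le\tau$ and $i=2$ for $k>\tau$. Direct calculation shows that
\[
N^2q_kq_\tau=g(g+h),\qquad Nq_\tau\ge g+ah,\qquad a^2N\le g\le g+h\le N.
\]
Put $r=\phi(q_\tau)/\phi(q_k)$. Since $T_\tau=Nq_\tau\widehat\Delta$, formula \eqref{eq:profile} turns $L_\lambda(k)\le L_\lambda(\tau)$ into $\|g\widehat\Delta-R_k\|^2\ge rg(g+h)\|\widehat\Delta\|^2$, that is,
\begin{equation}\label{eq:exact}
\Theta\|\widehat\Delta\|^2+2\ip{\widehat\Delta}{R_k}\le\|R_k\|^2/g,\qquad \Theta=r(g+h)-g.
\end{equation}
For $\lambda=0$ we have $\Theta=h$, and this is \eqref{eq:key}.

We check that $\Theta\ge\theta_\lambda h$. If $q_k\le q_\tau$, then $r\ge1$ and $\Theta\ge h$. Suppose $q_k>q_\tau$. The function $\phi(q)/q=1/(q+\lambda)+\lambda/(q+\lambda)^2$ decreases, so $r\ge q_\tau/q_k$. Hence $rg(g+h)\ge(Nq_\tau)^2\ge(g+ah)^2$, and $\Theta\ge2ah$. Also $(\log\phi)'(q)\le2\lambda^2/q^3$, $q_\tau\ge a/2$ and $q_k-q_\tau\le h/N$. Hence $1-r\le-\log r\le16\lambda^2h/(a^3N)$, and $\Theta=h-(1-r)(g+h)\ge(1-16\lambda^2/a^3)h$.

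It remains to substitute into \eqref{eq:exact} the bounds $\|\widehat\Delta\|^2\ge(1-4\kappa)\delta^2$, $\|\widehat\Delta\|\le3\delta$ and $\|R_k-P_k(\xi)\|\le\kappa\delta h$, and to use $h\le N$.
\end{proof}

\subsection{The noise stays below a line}

\begin{lemma}\label{lem:line}
Let $\xi_1,\ldots,\xi_N$ be centered and jointly Gaussian, with $\sum_{t'}\|\E\xi_t\xi_{t'}^\top\|\le v^2$ for all $t$. Fix $u\in\IR^p$ and $\kappa,x>0$, and write $P_k=P_k(\xi)$. With probability at least $1-32\ee^{-x}$, for all $0\le k\le N$,
\[
|\ip u{P_k}|\le\kappa h\|u\|^2+\frac{v^2x}\kappa,\qquad
|\ip{\bar\xi}{P_k}|+\frac{\|P_k\|^2}N\le Cv^2\Big(\frac{ph}N+x\Big),
\]
where $C$ depends only on $a$. Taking $k=0$ and $k=N$ gives $\|\bar\xi_i\|^2\le Cv^2(p+x)/N$ for $i=1,2$.
\end{lemma}

\begin{proof}
Dividing $\xi$ and $u$ by $v$, we may take $v=1$. By the row-sum bound, the stacked vector $\xi$ then has covariance $\preceq\Id$. We claim that for every fixed $G\in\IR^p$,
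\begin{equation}\label{eq:fixed}
\E\max_k\exp\{\ip G{P_k}-h\|G\|^2\}\le4.
\end{equation}
The maximum is convex in $\xi$, so by Lemma~\ref{lem:compare}(i) we may take $\xi$ standard Gaussian. On each side of $\tau$, the square of the exponential is then a martingale in $h$ starting at $1$, and \eqref{eq:ville} proves the claim. Taking $G=\pm\kappa u$ and using Markov's inequality gives the first bound, except with probability $8\ee^{-x}$.

Next let $G$ be centered Gaussian and independent of $\xi$, with covariance $\preceq\Id/(4N)$. Then $\E\exp(N\|G\|^2)\le2^{p/2}$. Since $h\le N$, we also have $h\|G\|^2\le ph/N+(N\|G\|^2-p)_+$. Conditioning on $G$ and using \eqref{eq:fixed},
\begin{equation}\label{eq:random}
\E\max_k\exp\{\ip G{P_k}-ph/N\}\le4(1+\ee^{-p}2^{p/2})\le8.
\end{equation}
Both quadratic terms are instances of \eqref{eq:random}.

First take $G\sim N(0,\Id/(4N))$. Averaging $\exp\ip G{P_k}$ over $G$ gives $\exp\{\|P_k\|^2/(8N)\}$, and a maximum of averages is at most the average of the maximum. So $\|P_k\|^2/(8N)\le ph/N+x$ for all $k$, except with probability $8\ee^{-x}$.

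Second take $G=\pm2c\,\bar\xi'$, where $\xi'$ is an independent copy of $\xi$ and $c=\sqrt a/6$. This is allowed because $\operatorname{Cov}\bar\xi\preceq2\Id/(aN)$. Lemma~\ref{lem:compare}(ii), with $\beta(\xi',\xi)=(\ip{\bar\xi'}{P_k(\xi)})_k$, shows that
\[
\E\max_k\exp\big\{\pm c\big(\ip{\bar\xi}{P_k}-\E\ip{\bar\xi}{P_k}\big)-ph/N\big\}\le8.
\]
So $|\ip{\bar\xi}{P_k}-\E\ip{\bar\xi}{P_k}|\le(ph/N+x)/c$ for all $k$, except with probability $16\ee^{-x}$. Finally, each $\xi_{t'}$ enters $\bar\xi$ with a weight of size at most $1/(aN)$, and $\sum_{t'}|\E\ip{\xi_{t'}}{\xi_t}|\le p$. Hence $|\E\ip{\bar\xi}{P_k}|\le ph/(aN)$.
\end{proof}

\subsection{Completing the proof of Proposition~\ref{prop:raw}}

\begin{proof}
Put $\delta=\|\Delta_\eta\|$ and $c=\kappa^2$, where $\kappa\le1$ is fixed at the end. The constants $C$ below do not depend on $\kappa$. By \eqref{eq:gamma}, Lemma~\ref{lem:line} applies with $\xi=e$, $v=\sigma\gamma_p$ and $u=\Delta_\eta$. On its event, suppose that a competitor has $\gamma_p^2x\le\kappa^2h\delta^2$. Since $\gamma_p^2p\le\kappa^2N\delta^2$ and $h\le N$, we obtain
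\[
\|\bar e_i\|\le C\kappa\delta,\qquad |\ip{\Delta_\eta+\bar e}{P_k(e)}|+\|P_k(e)\|^2/N\le C\kappa h\delta^2.
\]
For small $\kappa$, Lemma~\ref{lem:basic} applies with $C\kappa$ in place of $\kappa$ and gives $2a\le C\kappa$. Fix $\kappa$ so small that this is false. Then every competitor has $h<\gamma_p^2x/(\kappa^2\delta^2)$.
\end{proof}

\section{Step 2: The Lasso on pure blocks}\label{app:lasso}

\subsection{Covariance and tail bounds}

The spectral density $f_e$ of $e_t$ satisfies $2\pi f_e(\omega)=\sigma^2\{A(z)^*A(z)\}^{-1}$ at $z=\ee^{-\mathrm i\omega}$. The eigenvalues of this matrix lie in $[4\alpha,\sigma^2\gamma_p^2]$. For $u=(u_1,\ldots,u_d)\in\IR^{dp}$, the scalar series $u^\top\widetilde X_t$ has spectral density $u(\omega)^*f_e(\omega)u(\omega)$, where $u(\omega)=\sum_ju_j\ee^{\mathrm ij\omega}$; the same formula gives the quadratic form of $f_x$ at complex $u$. The function $\|u(\omega)\|^2$ has average $\|u\|^2$ and is at most $d\|u\|^2$. Hence
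\begin{equation}\label{eq:spectral}
\Gamma_x:=\E\widetilde X_t\widetilde X_t^\top\succeq4\alpha\Id,\qquad 4\alpha\le L_x\le d\sigma^2\gamma_p^2.
\end{equation}
By Parseval's identity, the vector $(u^\top\widetilde X_t)_{d<t\le n}$ has covariance $\preceq L_x\|u\|^2\Id$.

Given $J$ disjoint blocks of total size $N$, let $\Pi$ act on vectors indexed by $(d,n]$ by centering within each block and setting all other entries to zero. It is an orthogonal projection of rank $N-J$.

\begin{lemma}\label{lem:hw}
Let $U,U'$ be centered, jointly Gaussian vectors indexed by $(d,n]$, each with covariance $\preceq\Id$, and with $\E U_tU_t'=\varrho$ for all $t$. For fixed blocks and $J\le x\le N/2$,
\[
\IP\big\{|U^\top\Pi U'/N-\varrho|>5\sqrt{x/N}\big\}\le2\ee^{-x}.
\]
\end{lemma}

\begin{proof}
Let $F=U^\top\Pi U'$. Centering subtracts from $\sum U_tU_t'$ one product for each block, and both factors of that product have variance at most $1$. So $|\E F-N\varrho|\le J\le\sqrt{Nx}$. Let $\zeta,\zeta'$ be independent standard Gaussian vectors and $\theta=\pm\sqrt{x/(4N)}$. Apply Lemma~\ref{lem:compare}(ii), and then (i) to each factor:
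\[
\E\ee^{\theta(F-\E F)}\le\E\ee^{2\theta\zeta^\top\Pi\zeta'}=(1-x/N)^{-(N-J)/2}\le\ee^x.
\]
By Markov's inequality, $|F-\E F|\le4\sqrt{Nx}$ except with probability $2\ee^{-x}$.
\end{proof}

\subsection{Completing the proof of Proposition~\ref{prop:lasso}}

\begin{proof}
By \eqref{eq:spectral}, $4\le L_x/\alpha\le\sqrt d\,\bar Q\gamma_p$. The hypothesis therefore gives
\begin{equation}\label{eq:size}
(L_x/\alpha)^2s\ell(J)\ll N,\qquad\text{and in particular}\qquad s\ell(J)\ll N.
\end{equation}
Let $\mathbf X$ and $\mathbf E$ have rows $\widetilde X_t^\top$ and $\varepsilon_t^\top$, and put $\widehat\Gamma=\mathbf X^\top\Pi\mathbf X/N$. On pure blocks the intercepts absorb all means, so \eqref{eq:lasso} at $B'=B+D$ equals
\[
\|\Pi(\mathbf E-\mathbf XD)\|_F^2/N+\lambda_n\|B+D\|_1.
\]

Let $r=\lceil16s\rceil+1$, and let $\mathcal F$ be the set of sums of $r$ signed coordinate vectors of $\IR^{dp}$, with repetitions allowed. There are at most $n^{2J}$ families of blocks, and $|\mathcal F|\le(2dp)^r$. Apply Lemma~\ref{lem:hw} with $x=2\ell(J)$ to each column of $\mathbf X/\sqrt{L_x}$ paired with each column of $\mathbf E/\sigma$. Apply it also with $x=(r+1)\ell(J)$ to $U=U'=\mathbf Xz/(\sqrt{L_x}\|z\|)$, for each nonzero $z\in\mathcal F$. By \eqref{eq:size} and a union bound, for large $n$ and with probability at least $1-4\ee^{-\ell(J)}$, all families satisfy
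\begin{equation}\label{eq:lassoevent}
\|\mathbf X^\top\Pi\mathbf E\|_\infty/N\le\lambda_n/4,\qquad
|z^\top(\widehat\Gamma-\Gamma_x)z|\le\alpha\|z\|^2\quad(z\in\mathcal F).
\end{equation}

The rest is deterministic. The matrix $M=\widehat\Gamma-\Gamma_x+\alpha\Id$ has $z^\top Mz\ge0$ on $\mathcal F$, and its diagonal entries are at most $2\alpha$. Given $u\ne0$, let $z\in\mathcal F$ be the sum of $r$ independent draws, each equal to $\operatorname{sign}(u_i)$ times the $i$th coordinate vector with probability $|u_i|/\|u\|_1$. Averaging over the draws,
\[
0\le\E_z\,z^\top Mz\le r(r-1)\,u^\top Mu/\|u\|_1^2+2\alpha r.
\]
With \eqref{eq:spectral}, this gives
\begin{equation}\label{eq:re}
u^\top\widehat\Gamma u\ge3\alpha\|u\|^2-\alpha\|u\|_1^2/(8s)\qquad\text{for all }u.
\end{equation}

Let $D=\widehat B-B$ and let $S$ be the support of $B$. Comparing the objective at $\widehat B$ and at $B$, and using the first part of \eqref{eq:lassoevent},
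\[
\|\Pi\mathbf XD\|_F^2/N\le\tfrac32\lambda_n\|D_S\|_1-\tfrac12\lambda_n\|D_{S^c}\|_1.
\]
Hence $\|D\|_1\le4\|D_S\|_1\le4\sqrt s\|D\|_F$. Summing \eqref{eq:re} over the columns of $D$ now bounds the left side below by $\alpha\|D\|_F^2$. It follows that $\|D\|_F\le3\sqrt s\lambda_n/(2\alpha)$ and $\|D\|_1\le6s\lambda_n/\alpha$.
\end{proof}

\section{Step 3: Localization on the filtered series}\label{app:filter}

\subsection{A bound for every filter near the true one}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
We use the notation of Appendix~\ref{app:raw}. Again $\kappa\le1$ is fixed at the end, and the constants $C$ do not depend on it. Put
\[
\delta=\|\Delta_\mu\|,\qquad\nu=\nu_n,\qquad\rho=\gamma_p\|D\|_F,\qquad b=\gamma_p^2\ell\|D\|_1^2.
\]
By \eqref{eq:model}, the filtered series equals a constant plus $\Delta_\mu\one\{t>\tau\}+\xi_t$, where
\[
\xi_t=\varepsilon_t+f_t+Z_t,\qquad Z_t=-D^\top(X_t-\one_d\otimes\eta_1),
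\]
$f_{\tau+q}=c_q$ for $1\le q\le d$, and $f_t=0$ otherwise. Thus $P_k(f)$ is zero for $k\le\tau$ and equals $C_{\min(h,d)}$ for $k>\tau$. By \eqref{eq:align}, used with $q=\min(h,d)$ when $k>\tau$,
\begin{equation}\label{eq:gap}
h\delta^2+2\ip{\Delta_\mu}{P_k(f)}\ge\min(1,c_{\rm al})\,h\delta^2\qquad\text{for all }k.
\end{equation}

We work on the intersection of three events: $\mathcal E_0$; the event of Lemma~\ref{lem:line} for the sequence $\varepsilon$, with $v=\sigma$ and $u=\Delta_\mu+\bar f$; and the event that $|\ip{\bar\varepsilon}{C_q}|\le C\nu\delta\sqrt{x/N}$ for all $q\le d$. The last fails with probability at most $2d\ee^{-x}$, by the Gaussian tail bound. None of them involves $D$ or $\lambda$. Suppose that a competitor $k$ has
\begin{equation}\label{eq:far}
x+b\le\kappa^2h\delta^2.
\end{equation}
Then $1\le h\le N$, so $\sqrt x$ and $\sqrt b$ are at most $\kappa\delta\min(h,\sqrt N)$. We derive a contradiction.

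\emph{Sizes.}
The sum of $X_t-\one_d\otimes\eta_1$ over a subinterval $I$ of the window has two parts. Its mean has Euclidean norm at most $\sqrt d\,\gamma_p\delta|I|$, by \eqref{eq:gamma}. Its centered part has entries of size at most $\sigma\gamma_p\sqrt{2\ell|I|}$, by \eqref{eq:E0}. Since $\|D^\top z\|\le\|D\|_F\|z\|$ and $\|D^\top z\|\le\|D^\top z\|_1\le\|D\|_1\|z\|_\infty$,
\[
\Big\|\sum_{t\in I}Z_t\Big\|\le C\big(\rho\delta|I|+\sqrt{b|I|}\big),\qquad
\Big\|\sum_{t\in I}Z_t\Big\|_1\le C\sqrt{b/\ell}\,\big(\delta|I|+\sqrt{\ell|I|}\big).
\]
Using $\rho\le\kappa$ and $\ell\le N\delta^2$, we get
\[
\|P_k(Z)\|\le C\kappa\delta h,\qquad \|\bar Z_i\|\le C\big(\rho\delta+\sqrt{b/N}\big),\qquad \|\bar Z\|_1\le C\delta\sqrt{b/\ell}.
\]
For the transition, $\|P_k(f)\|\le d\nu\delta$ and $\|\bar f_i\|\le C\nu\delta/N$, where $\nu\le\kappa\sqrt N$. In particular $\|u\|\le C\delta$. For the innovations, Lemma~\ref{lem:line} with \eqref{eq:far} and $p\le\kappa^2N\delta^2$ gives
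\[
\|\bar\varepsilon_i\|\le C\kappa\delta,\qquad |\ip{u+\bar\varepsilon}{P_k(\varepsilon)}|+\|P_k(\varepsilon)\|^2/N\le C\kappa h\delta^2.
\]
Adding the three parts,
\begin{equation}\label{eq:sizes}
\|\bar\xi_i\|\le C\kappa\delta,\qquad\|P_k(\xi)\|^2/N\le C\kappa h\delta^2.
\end{equation}

\emph{The inner product.}
We pair $\widehat\Delta=\Delta_\mu+\bar\xi=u+\bar\varepsilon+\bar Z$ with each part of $P_k(\xi)$:
\begin{align*}
|\ip{\widehat\Delta}{P_k(Z)}|&\le C\delta\|P_k(Z)\|,\\
|\ip{\widehat\Delta}{P_k(\varepsilon)}|&\le|\ip{u+\bar\varepsilon}{P_k(\varepsilon)}|+\|\bar Z\|_1\|P_k(\varepsilon)\|_\infty\le C\kappa h\delta^2+C\delta\sqrt{bh},\\
|\ip{\widehat\Delta-\Delta_\mu}{P_k(f)}|&\le|\ip{\bar\varepsilon}{P_k(f)}|+d\nu\delta\|\bar f+\bar Z\|
\le C\frac{\nu\delta}{\sqrt N}(\sqrt x+\sqrt b)+C\Big(\frac{\nu^2}N+\nu\rho\Big)\delta^2.
\end{align*}
Each right side is at most $C\kappa h\delta^2$, by \eqref{eq:far}, $\nu\le\kappa\sqrt N$ and $\nu\rho\le\kappa$. So $\ip{\widehat\Delta}{P_k(\xi)}$ is within $C\kappa h\delta^2$ of $\ip{\Delta_\mu}{P_k(f)}$.

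For small $\kappa$, \eqref{eq:sizes} lets us apply Lemma~\ref{lem:basic} with $C\kappa$ in place of $\kappa$. As $\theta_\lambda\ge1-C\kappa$, it yields
\[
h\delta^2+2\ip{\Delta_\mu}{P_k(f)}\le C\kappa h\delta^2.
\]
Fix $\kappa$ so small that this contradicts \eqref{eq:gap}. Then every competitor has $h<(x+b)/(\kappa^2\delta^2)$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

\begin{proof}
With $a=c^*$, the interval $(0,n]$ is a window and $\widehat\tau$ is a competitor. Assumption~\ref{as:raw} and Proposition~\ref{prop:raw} with $x=K_n/C$ give $\IP(|\widehat\tau-\tau|\le w)\to1$. On that event, for large $n$, the blocks $I_1,I_2$ are pure and have total size $n-2w-2d\ge n/2$. Since $\rho_n\to0$, Proposition~\ref{prop:lasso} applies with $J=2$. With probability tending to one, $D=\widehat B-B$ therefore satisfies
\[
(1+\nu_n)\gamma_p\|D\|_F\le C(1+\nu_n)\rho_n\to0,\qquad\gamma_p^2\ell\|D\|_1^2\le Cb_n.
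\]
With $a=c_{\rm tr}/2$ and $n$ large, $(d,n]$ is a lag-complete window and $\widehat\tau^{\,r}$ is a competitor. The remaining conditions of Proposition~\ref{prop:filter} hold for large $n$, by Assumption~\ref{as:filter}, $\ell\le C(p+\log n)$ and $\bar\lambda_n\to0$. Hence, for every $x\ge1$,
\[
\IP\Big\{|\widehat\tau^{\,r}-\tau|>C\,\frac{x+b_n}{\|\Delta_\mu\|^2}\Big\}\le C\ee^{-x}+o(1).
\]
Since $x+b_n\le x(1+b_n)$, the theorem follows.
\end{proof}

\section{Proof for multiple change points}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The proofs of the three propositions use $\E y_t$ only on the window or blocks concerned and their lags, so they hold in the model of Section~\ref{sec:multiple}. Take $a=\min(c^*,a_{\rm loc})$ and $n$ large, and put $\Lambda=\gamma_p^2p\ell$. Assumption~\ref{as:multi} gives $m_0\Lambda\ll\omega_n$ and $\Lambda\ll m_0\omega_n\ll\Delta_nv_{\min}^2$.

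Apply Proposition~\ref{prop:raw} with $x=3\log n$ to every window of length at least $H$, and Proposition~\ref{prop:filter} with the same $x$ to the lag-complete ones. Their conditions hold by Assumption~\ref{as:multi}, and there are at most $n^2$ windows. Apply Proposition~\ref{prop:lasso} with $J=m_0+1$ and $N=n-2m_0w-Jd$. Here $N\ge n/2$, because $J\Delta_n\le n$ and $w+d\ll\Delta_n$. All these conclusions and $\mathcal E_0$ hold together with probability tending to one. We argue deterministically on that event.

\emph{Candidates.}
Since $H'\le(1-2c^*)H$ and $H<\Delta_n$, each $\tau_j$ is a $c^*$-trimmed split of some rolling interval that contains no other change. Its candidate $t_j$ satisfies $|t_j-\tau_j|\,\|\eta_{j+1}-\eta_j\|^2\le C\Lambda$, so $|t_j-\tau_j|\ll\Delta_n$. View sequences as $n\times p$ matrices, and let $F^\star=\E y$. The step function $F^\circ$ with breaks $t_j$ and levels $\eta_j$ has $\|F^\circ-F^\star\|_F^2\le Cm_0\Lambda$.

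\emph{Screening.}
If a step function $F$ has $m$ breaks, then $F-F^\star$ is constant on each of at most $m+m_0+1$ intervals. On each such interval $I$, \eqref{eq:E0} gives $\|\sum_{t\in I}e_t\|^2\le C\Lambda|I|$. Hence
\[
2|\ip{F-F^\star}e|\le\tfrac12\|F-F^\star\|_F^2+C(m+m_0)\Lambda.
\]
The selected fit $\widehat F$ satisfies $\|y-\widehat F\|_F^2+\widehat m\omega_n\le\|y-F^\circ\|_F^2+m_0\omega_n$. Expanding both squares around $F^\star$,
\[
\tfrac12\|\widehat F-F^\star\|_F^2+(\widehat m-m_0)\omega_n\le C(\widehat m+m_0)\Lambda.
\]
Since $m_0\Lambda\ll\omega_n$, this forces $\widehat m\le m_0$, and then $\|\widehat F-F^\star\|_F^2\le Cm_0\omega_n\ll\Delta_nv_{\min}^2$. A change with no selected point within $\Delta_n/100$ would contribute at least $\lfloor\Delta_n/100\rfloor v_{\min}^2/2$ to that squared norm. So $\widehat m=m_0$, and the $j$th selected point is within $\Delta_n/100$ of $\tau_j$.

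\emph{Local intervals.}
Take any locations within $\Delta_n/100$ of the true ones, and $\vartheta\in\{2/3,4/5\}$. The endpoints of $\cW_j^\vartheta$ lie at distances $\vartheta l_j$ and $\vartheta l_{j+1}$ from $\tau_j$, up to an error of $\Delta_n/100+1$. These distances are thus between $1/2$ and $9/10$ of $l_j$ and $l_{j+1}$, respectively. So $\cW_j^\vartheta$ is a lag-complete window of length at least $\Delta_n>H$, and $\tau_j$ is at least a fraction $1/\{2(1+C_{\rm sp})\}\ge a_{\rm loc}$ from each end.

For $\vartheta=2/3$, Proposition~\ref{prop:raw} now gives $|\widehat\tau_j-\tau_j|\le C\gamma_p^2\log n/v_{\min}^2\le\min(w,\Delta_n/100)$. The retained blocks are therefore pure, with total size $N$. By Proposition~\ref{prop:lasso}, $D=\widehat B-B$ satisfies $\gamma_p\|D\|_F\le C\rho_{m,n}$ and $\gamma_p^2\ell\|D\|_1^2\le Cb_{m,n}$. For $\vartheta=4/5$, Proposition~\ref{prop:filter} then gives $|\widehat\tau_j^{\,r}-\tau_j|\le C(\log n+b_{m,n})/u_\star^2$ for every $j$.
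\end{proof}

\end{document}
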